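\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lam}{\Lambda}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\om}{\omega}
\newcommand{\si}{\sigma}
\newcommand{\ka}{\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\bu}{\bar u}
\newcommand{\bn}{\bar n}
\newcommand{\tu}{\tilde u}
\newcommand{\tn}{\tilde n}
\newcommand{\dd}{\mathsf{d}}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{Curves minimizing length and curvature on Riemannian manifolds:\\ existence and number of cusps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study curves minimizing $\int\|\dot\ga\|\sqrt{1+K_\ga^2}\,dt$, where $K_\ga$ is the curvature, between two distinct points with prescribed unoriented directions. Boscain, Charlot and Rossi showed that in the plane minimizers exist and have at most two cusps.

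We extend this result to every complete connected Riemannian manifold whose sectional curvature lies in $[-\Lam,\Lam]$. Minimizers exist, and they have at most $2+C\sqrt\Lam$ cusps on surfaces and at most $3+C\sqrt\Lam$ cusps in higher dimension. The constant $C$ is absolute: it depends neither on the dimension, nor on the injectivity radius, nor on derivatives of the curvature. The numbers $2$ and $3$ and the order of growth $\sqrt\Lam$ are optimal. In particular, the bound of two cusps holds on all surfaces of small enough curvature, and fails on general surfaces.
\end{abstract}

\section{Statement of the problem and main results}
\label{s:intro}

Let $M$ be a smooth, complete, connected Riemannian manifold of dimension $d\geq2$. Suppose that a piece of a curve drawn on $M$ is missing between two points $x_0\neq x_1$, where its tangent lines are spanned by unit vectors $v_0$ and $v_1$. We look for the completion $\ga$ with the smallest cost
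\begin{equation}\label{eq:J0}
J[\ga]=\int_0^T\|\dot\ga(t)\|\sqrt{1+K_\ga^2(t)}\,dt,
\end{equation}
where $K_\ga$ is the geodesic curvature. This cost comes from the model of the visual cortex of Petitot \cite{Pet} and Citti and Sarti \cite{CS}.

For $M=\R^2$, Boscain, Charlot and Rossi \cite{BCR} proved that minimizers may not exist if the directions are oriented and backward motion is forbidden. Their main result is that minimizers always exist once orientation is disregarded. These minimizers have no angles and at most two cusps. The last bound rests on the explicit solution of the sub-Riemannian problem on $SE(2)$ by Moiseev and Sachkov \cite{MS,S1,S2}. The planar problem was studied further in \cite{BDRS} for oriented directions and in \cite{BDMS} for unoriented ones.

Other homogeneous spaces have also been considered. For the round sphere see \cite{BR,MDSBB}. For $\R^3$, cuspless extremals are computed in \cite{DGDM}, and existence of minimizers, also for weighted costs, is given in \cite{DMMP}. The extremals in $\R^d$ are the bicycle geodesics of \cite{BJT}. On an arbitrary surface, Ishikawa and Kitagawa \cite{IK} classified the local singularities of extremals. We do not know of any earlier bound on the number of cusps of a minimizer in variable curvature, where neither symmetries nor explicit solutions are available. The aim of this paper is to find such a bound, with the right order of growth.

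We first specify the set of curves, following the control formulation of \cite{BCR,BDRS}. An {\bf admissible curve} is an absolutely continuous curve $q=(\ga,\nu):[0,T]\to SM$ in the unit tangent bundle such that $\dot\ga=u\nu$ for a real function $u$ of any sign. Its cost is
\begin{equation}\label{eq:J}
J[q]=\int_0^T\sqrt{u^2+|D_t\nu|^2}\,dt,
\end{equation}
where $D_t$ is the covariant derivative. Where $u\neq0$, the integrands of \eqref{eq:J0} and \eqref{eq:J} agree. We impose the {\bf projective boundary conditions}
\[
\ga(0)=x_0,\qquad \nu(0)=\pm v_0,\qquad \ga(T)=x_1,\qquad \nu(T)=\pm v_1,
\]
with independent signs. Curves with angles are admissible, since $\nu$ may rotate while $\ga$ is at rest. The cost does not depend on the parametrization, and minimizers are always parametrized so that $u^2+|D_t\nu|^2=1$.

The starting point is the following statement. Its proof is standard; the planar case is in \cite{BCR}, and for the form of the singularities on surfaces see \cite{IK}.

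\begin{prop}\label{p:ex}
For all projective boundary conditions with $x_0\neq x_1$, the cost \eqref{eq:J} has a minimizer. Every minimizer $(\ga,\nu)$ is smooth, and $u$ has finitely many zeros, all simple. At each of them $\ga$ has an ordinary cusp, with tangent line spanned by $\nu$.
\end{prop}

The main result of the paper is a bound on the number of these cusps.

\begin{prop}\label{p:main}
There is an absolute constant $C$ with the following property. Let $M$ be a complete connected Riemannian manifold of dimension $d\geq 2$ with sectional curvature in $[-\Lam,\Lam]$. Then every minimizer with projective boundary conditions and $x_0\neq x_1$ has at most
\[
2+C\sqrt\Lam\ \text{ cusps if } d=2,\qquad\qquad 3+C\sqrt\Lam\ \text{ cusps if } d\geq3 .
\]
Zeros of $u$ at the endpoints are included in the count.
\end{prop}

For $M=\R^2$ and $\Lam=0$ we recover the bound of \cite{BCR}. Since the number of cusps is an integer, the same bound of two holds on every complete surface with $\Lam<C^{-2}$. Only the value of $C$, which we do not compute, can be improved:

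\begin{prop}\label{p:sharp}
{\rm (i)} There are minimizers with two interior cusps in $\R^2$, and with three interior cusps in $\R^d$ for each $d\geq3$.

{\rm (ii)} There is an absolute constant $c>0$ such that, for all $d\geq2$ and $\Lam\geq0$, some complete metric on $\R^d$ with sectional curvature in $[-\Lam,\Lam]$ has a minimizer with at least $c\sqrt\Lam$ interior cusps. For $d=2$ this metric is Euclidean outside a disc.
\end{prop}

The planar case of (i) is known \cite{BCR,S1}. If $N_d(\Lam)$ denotes the largest number of cusps occurring under the hypotheses of Proposition \ref{p:main}, the two results give
\[
\max\bigl\{\min(d,3),\,c\sqrt\Lam\bigr\}\ \leq\ N_d(\Lam)\ \leq\ \min(d,3)+C\sqrt\Lam .
\]

\begin{rem}
The cost $\int\|\dot\ga\|\sqrt{1+\lambda^2K_\ga^2}\,dt$ with $\lambda>0$ reduces to $J$ by rescaling the metric, which replaces $\Lam$ by $\lambda^2\Lam$. Hence, on any compact manifold and for all small enough $\lambda$, its minimizers have at most $\min(d,3)$ cusps.
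\end{rem}

The proof of Proposition \ref{p:main} uses the Pontryagin Maximum Principle (PMP). The second variation of $J$ contains derivatives of the curvature tensor, on which we assume nothing, so we do not use conjugate points. We instead roll the minimizer onto Euclidean space by Cartan's development, shorten it there by a finite modification, and roll it back. The main modification starts from a symmetric copy of an arc, as in the method of Maxwell points of \cite{MS}. The difficulty is to make the gain larger than the holonomy error, uniformly in the frequency and in the amplitude of $u$.

The paper is organized as follows. In Section \ref{s:control} we prove Proposition \ref{p:ex}, study the Euclidean extremals, prove Proposition \ref{p:sharp}(i), and compare the problem on $M$ with the Euclidean one. In Section \ref{s:solution} we prove Proposition \ref{p:main} and Proposition \ref{p:sharp}(ii). The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants, which may change from line to line and never depend on $d$.

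\section{Study of the optimal control problem}
\label{s:control}

\subsection{Existence of minimizers and computation of extremals}

Admissible curves are the horizontal curves of the distribution on $SM$ spanned by the geodesic vector field and the vertical directions. It is bracket generating, and $J$ is the length in the Sasaki metric, which is complete. By the theorems of Rashevsky--Chow and Filippov, minimizers exist and the minimal cost $\dd(q_0,q_1)$ is a continuous distance on the projective tangent bundle; see \cite{ABB}. Rotating in place, following a shortest geodesic and rotating again, we obtain
\begin{equation}\label{eq:chord}
\dd(q_0,q_1)\leq \operatorname{dist}_M(x_0,x_1)+\pi .
\end{equation}

A minimizer with unit speed also minimizes $\frac12\int(u^2+|D_t\nu|^2)$ for fixed $T$. We write the covector of the PMP as a pair $(p,w)$ of vector fields along $\ga$, with $w\perp\nu$, using the horizontal and vertical splitting. There is $\lambda_0\in\{0,1\}$, with $(\lambda_0,p,w)$ never zero, such that
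\[
\lambda_0u=\langle p,\nu\rangle,\qquad \lambda_0D_t\nu=w,\qquad D_tp=u\,R(w,\nu)\nu,\qquad D_tw+up\in\R\nu .
\]
These are the Euler--Lagrange equations of $\int\frac{\lambda_0}2(u^2+|D_t\nu|^2)+\langle p,\dot\ga-u\nu\rangle$, the curvature term coming from $D_sD_t\nu-D_tD_s\nu=R(\partial_s\ga,\dot\ga)\nu$. If $\lambda_0=0$, then $w=0$, $0\neq p\perp\nu$ and $up=0$. Thus $\ga$ is constant, which is excluded. So $\lambda_0=1$ and the minimizer is smooth.

We identify all tangent spaces along $\ga$ with $\R^d$ by parallel transport. Then $\nu$ becomes a curve $n$ on the unit sphere, and the equations read
\begin{equation}\label{eq:ext}
u=p\cdot n,\qquad u^2+|\dot n|^2=1,\qquad \ddot n=-(1-2u^2)n-up,\qquad \dot p=u\,R_t\dot n .
\end{equation}
Here $R_t=R(\cdot,\nu)\nu$ is symmetric and $R_tn=0$. We call the solutions {\bf extremals}; by completeness they are defined for all $t\in\R$. Differentiating $u=p\cdot n$ gives
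\begin{equation}\label{eq:u}
\dot u=p\cdot\dot n,\qquad \ddot u+\bigl(1+|p|^2-2u^2-R_t\dot n\cdot\dot n\bigr)u=0 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:ex}]
Existence and smoothness have been shown. The function $u\not\equiv0$ solves the second order equation \eqref{eq:u}, which we regard as linear, so its zeros are simple and finite in number. At a zero, placed at $t=0$, we have $\ddot u=0$ and $|\dot n|=1$. In normal coordinates,
$\ga(t)=\dot u(0)\bigl(\frac12t^2n(0)+\frac13t^3\dot n(0)\bigr)+o(t^3)$, which is an ordinary cusp.
\end{proof}

From now on the sectional curvature lies in $[-\Lam,\Lam]$. Hence $\|R_t\|\leq\Lam$ and $|\dot p|\leq\Lam|u|$.

A {\bf control} is a pair $(u,n)$ on a compact interval, with $u$ bounded and measurable and $n$ a Lipschitz curve on the unit sphere of $\R^d$. Its cost, {\bf energy}, {\bf length}, {\bf turning} and {\bf displacement} are, respectively,
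\[
J[u,n]=\int\sqrt{u^2+|\dot n|^2},\qquad E[u,n]=\int (u^2+|\dot n|^2),\qquad \int|u|,\qquad \int|\dot n|,\qquad \int un .
\]
On an interval $I$ we have $J\leq\frac12(|I|+E)$. In Euclidean space the boundary conditions prescribe the displacement and, up to sign, the two end values of $n$.

\subsection{Extremals in Euclidean space}
\label{s:flat}

Let $(\bu,\bn)$ be an extremal of $\R^d$ with $\bu(0)=0$, and let $p_0$ be the constant value of $p$. Replacing $(\bu,\bn)$ by $(-\bu,-\bn)$ if needed, we assume $\dot\bu(0)\geq0$. We set
\begin{equation}\label{eq:param}
P=|p_0|,\qquad \beta=\dot\bu(0)\in[0,P],\qquad \om=\sqrt{1+P^2},\qquad \si=\frac\beta\om<1,\qquad \ka=\frac1{36\,\om}.
\end{equation}
In a suitable orthonormal basis,
\begin{equation}\label{eq:basis}
\bn(0)=e_1,\qquad \dot\bn(0)=e_2,\qquad p_0=\beta e_2+\sqrt{P^2-\beta^2}\,e_3,
\end{equation}
with $\beta=P$ if $d=2$. The extremal stays in the span of these vectors, as observed in \cite{BJT}. By \eqref{eq:u},
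\[
\dot\bu^2=(a^2-\bu^2)(b^2-\bu^2),\qquad\text{where}\quad 0\leq a\leq b,\quad a^2+b^2=\om^2,\quad ab=\beta .
\]
In particular $\si\leq a\leq\sqrt2\,\si$. There are three kinds of extremals.
\begin{itemize}
\item {\bf Rotation}, $\beta=0$. Then $\bu\equiv0$ and $\bn=\cos t\,e_1+\sin t\,e_2$.
\item {\bf Tractrix}, $a=b$, that is $\beta=P=1$. Then $\bu=\tanh t$ and $\bn=(\cosh t)^{-1}e_1+\tanh t\,e_2$.
\item {\bf Periodic extremal}, $0<a<b$. Then $a\leq1$ and
\begin{equation}\label{eq:phi}
\bu=a\sin\ph,\qquad \dot\ph=\sqrt{b^2-a^2\sin^2\ph},\qquad \ph(0)=0 .
\end{equation}
We define $Q$ by $\ph(Q)=\pi/2$. The function $\bu$ has period $4Q$ and vanishes exactly on $2Q\Z$.
\end{itemize}
If $\beta>0$ and $P\geq5/4$, the extremal is periodic. From $\om^2-2\leq\dot\ph^2\leq\om^2$ we then get
\begin{equation}\label{eq:Q}
\frac\om3\leq\dot\ph\leq\om,\qquad \frac\pi\om\leq2Q\leq\frac7\om,\qquad\text{and}\quad Q\leq\frac5{3\om}\ \text{ if }\om\geq5 .
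\end{equation}
Finally, \eqref{eq:ext} and \eqref{eq:u} give the following form of the conservation of angular momentum:
\begin{equation}\label{eq:mom}
P^2\,\bu\bn=\bu^2p_0+\frac d{dt}\bigl(\bu\,\dot\bn-\dot\bu\,\bn\bigr).
\end{equation}

\subsubsection{Loss of optimality}

We first find a chord that meets the curve orthogonally at both ends.

\begin{lemma}\label{l:normal}
For a periodic extremal there is $\tau\in[Q,3Q)$ such that $\Delta(\tau):=\int_{Q-\tau}^{Q+\tau}\bu\bn$ is nonzero and orthogonal to $\bn(Q-\tau)$ and $\bn(Q+\tau)$. If $\om\geq5$, we can take $\tau\in[Q+3\ka,3Q-3\ka]$.
\end{lemma}

\begin{proof}
We have $\Delta(\tau)\cdot p_0=\int\bu^2>0$ for $\tau>0$. Let $\iota$ be the reflection in the hyperplane orthogonal to $\dot\bn(Q)$, or the identity if $\dot\bn(Q)=0$. It fixes $\bn(Q)$, and it fixes $p_0$ because $\dot\bu(Q)=0$. By uniqueness in \eqref{eq:ext}, $\bn(Q-t)=\iota\,\bn(Q+t)$. So $\iota$ fixes $\Delta(\tau)$, and
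\[
F(\tau):=\Delta(\tau)\cdot\bn(Q+\tau)=\Delta(\tau)\cdot\bn(Q-\tau).
\]
Integrating \eqref{eq:mom} between zeros of $\bu$, we find
\[
P^2F(Q)=\beta\bigl(1+\bn(0)\cdot\bn(2Q)\bigr)\geq0,\qquad P^2F(3Q)=-\beta\bigl(1+\bn(-2Q)\cdot\bn(4Q)\bigr)\leq0 .
\]
If $F(3Q)=0$, then $\bn(4Q)=-\bn(-2Q)$, so that $P^2\Delta(3Q)=(\int\bu^2)p_0$ and $P^2F'(3Q)=\beta\int\bu^2>0$. In all cases $F$ is negative just before $3Q$, and therefore vanishes in $[Q,3Q)$.

If $\om\geq5$, then $6Q\leq2$. Since $|\dot\bn|\leq1$ and $1+\cos2>\frac12$, both $F(Q)$ and $-F(3Q)$ are at least $\si/(2\om)$. Moreover $|F'|\leq2a+|\Delta|\leq4a\leq6\si$ on $[Q,3Q]$. So a zero of $F$ is at distance at least $1/(12\om)=3\ka$ from $Q$ and $3Q$.
\end{proof}

Put $s_\pm=Q\pm\tau$, and let $\rho$ be the reflection in the hyperplane $\Delta(\tau)^\perp$. Define
\begin{equation}\label{eq:star}
(u^*,n^*)=(-\bu,\rho\bn)\ \text{ on }[s_-,s_+],\qquad (u^*,n^*)=(\bu,\bn)\ \text{ elsewhere}.
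\end{equation}
The curve $n^*$ is continuous because $\rho$ fixes $\bn(s_\pm)$. Since $-\rho\Delta(\tau)=\Delta(\tau)$, on every interval containing $[s_-,s_+]$ this control has the same displacement, end directions, cost and energy as $(\bu,\bn)$.

\begin{lemma}\label{l:nonmin}
The following arcs are not minimizing in $\R^d$ for projective boundary conditions:
\begin{enumerate}
\item[(a)] a rotation, on an interval longer than $\pi/2$;
\item[(b)] the tractrix, on $[-S,S]$ for large $S$;
\item[(c)] a periodic extremal, on $[-2Q,4Q]$;
\item[(d)] a periodic extremal with $d=2$ and $P\leq5/4$, on $[-2Q,2Q]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The angle between two lines is at most $\pi/2$.

(b) The displacement is $(2S-2\tanh S)e_2$, and $\bn(\pm S)\to\pm e_2$. A segment with a rotation at each end costs $2S-2+o(1)$.

(c) Otherwise \eqref{eq:star} is also a minimizer, and it is smooth by Proposition \ref{p:ex}. Smoothness of $u^*$ at $s_+<4Q$ forces $\bu(s_+)=\dot\bu(s_+)=0$, which is impossible.

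(d) Here $p_0=Pe_2$, $a=\min(1,P)$ and $b=\max(1,P)$. The vector $\bn(-t)$ is the mirror image of $\bn(t)$ in $\R e_1$, and $\bn(2Q)\in\R e_1$. Hence $\bn(-2Q)=\bn(2Q)$, and by \eqref{eq:mom} the displacement $\Delta$ has norm $\int\bu^2/P$. With $k=a/b$, formula \eqref{eq:phi} gives
\[
4Q-|\Delta|=\frac4b\int_0^{\pi/2}\frac{1-k\sin^2\ph}{\sqrt{1-k^2\sin^2\ph}}\,d\ph\geq\frac4b\int_0^{\pi/2}\cos\ph\,d\ph\geq\frac{16}5>\pi .
\]
We used $(1-ks)^2-(1-s)(1-k^2s)=s(1-k)^2$ with $s=\sin^2\ph$. Now apply \eqref{eq:chord}.
\end{proof}

The next estimate will make (c) quantitative.

\begin{lemma}\label{l:obs}
For every $z\in\R^d$ and every interval $I'\subset[-7/\om,7/\om]$ of length $\ka$,
\[
\max_{|t|\leq7/\om}|z\cdot\bn(t)|+\frac\si{\om^2}\,|z\cdot p_0|\leq C\sqrt\om\,\|z\cdot\bn\|_{L^2(I')}.
\]
\end{lemma}

\begin{proof}
For $|s|\leq7$ put $f(s)=z\cdot\bn(s/\om)$ and $g(s)=\om^{-2}(z\cdot p_0)\,\bu(s/\om)$. Then $g'(0)=\si\om^{-2}\,z\cdot p_0$ and
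\[
f''=-k_1f-g,\qquad g''=-k_2g,\qquad\text{with functions }|k_1|,|k_2|\leq1 .
\]
It is enough to prove, for all such systems, that $\max|(f,f',g,g')|$ is at most $C$ times the $L^2$ norm of $f$ on any interval of length $1/36$. If not, there is a sequence of solutions for which the maximum is $1$ and the $L^2$ norm tends to $0$. Along a subsequence the intervals converge, and $f_j,g_j$ converge in $C^1$. Inside the limit interval $f_j\to0$, so $g_j=-f_j''-k_{1,j}f_j\to0$ as distributions. Thus $(f_j,f_j',g_j,g_j')\to0$ at some point. By Gronwall's inequality it tends to $0$ uniformly on $[-7,7]$, a contradiction.
\end{proof}

\subsubsection{Examples of minimizers}

\begin{proof}[Proof of Proposition \ref{p:sharp}(i)]
Consider an arc of cost at most $1$. A competitor with the same initial vector and the opposite final vector has turning at least $\pi-1>1$. For such an arc it is therefore enough to check optimality with both end values of $n$ fixed.

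For $d=2$ we use Sachkov's computation of the cut time on $SE(2)$ (\cite{S1}, see also \cite[Section 4.3]{BDRS}). It says that for each $P>1$ there is $T_P\in(2Q,4Q)$ such that all arcs of duration at most $T_P$ of the planar extremal are optimal with fixed end values of $n$. For large $P$ we have $4Q\leq1$, and an interval slightly larger than $[0,2Q]$ gives two interior cusps.

Let $d\geq3$. All integrals below are over $I=[-\frac12,\frac12]$. For $1\leq\lambda\leq2\pi$,
\begin{equation}\label{eq:pos}
\int\sin\lambda t\,\sin t>0,\qquad \int\cos\lambda t\,\cos t=\frac2\lambda\sin\frac\lambda2\cos\frac12+\frac1\lambda\int\sin\lambda t\,\sin t>0 .
\end{equation}
Fix $\om>2\pi$ such that both inequalities hold for all $\lambda\in[1,\om]$, and let $P=\sqrt{\om^2-1}$.

Let $V$ be the span of $\cos t$ and $\sin t$ in $L^2(I)$. On pairs $(v,z)\in V^\perp\times H^1_0(I)$, the form $\int(v^2+\dot z^2-z^2)$ is coercive and the form $\int vz$ is weakly sequentially continuous. Hence the largest constant $P_*$ in the inequality
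\begin{equation}\label{eq:Pstar}
2P_*\int vz\leq\int(v^2+\dot z^2-z^2)
\end{equation}
is attained, by a pair with $v\neq0$. This pair satisfies $v-P_*z\in V$ and $\ddot z+z=-P_*v$, so $\ddot v+(1+P_*^2)v=0$. As $v\perp V$, \eqref{eq:pos} forces $1+P_*^2>\om^2$, that is $P_*>P$.

Now take the extremal \eqref{eq:basis} and let $\beta\to0^+$. Then $\bn\to\cos t\,e_1+\sin t\,e_2$ uniformly on $I$, and $2Q\to\pi/\om<\frac12$. So for small $\beta$ there are three interior cusps, at $0$ and $\pm2Q$. The endpoints are distinct, because $p_0\cdot\int\bu\bn=\int\bu^2>0$.

Let $(u,n)$ be a competitor of cost at most $1$ with the same end values of $n$, parametrized on $I$ with constant speed. Then $E[u,n]=J[u,n]^2\leq1$. The angle between $\bn(-\frac12)$ and $\bn(\frac12)$ tends to $1$, so $\int|\dot n|^2\geq1-o(1)$ and $\|u\|_{L^2}=o(1)$, uniformly in the competitor. Put $v=u-\bu$ and $m=n-\bn\in H^1_0$. Equality of the displacements reads
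\begin{equation}\label{eq:constr}
\int v\bn=-\int um .
\end{equation}
We expand the energy and integrate $2\dot\bn\cdot\dot m$ by parts. Using \eqref{eq:ext}, the identity $2\bn\cdot m=-|m|^2$, and the scalar product of \eqref{eq:constr} with $p_0$, we obtain
\[
E[u,n]-1=\mathcal N-2\int v\,(p_0\cdot m)+2\int\bu^2|m|^2,\qquad \mathcal N:=\int\bigl(v^2+|\dot m|^2-|m|^2\bigr).
\]
By \eqref{eq:constr}, the projection of $v$ on $V$ has norm $o(1)\sqrt{\mathcal N}$. Apply \eqref{eq:Pstar} to the projection of $v$ on $V^\perp$ and to $z=p_0\cdot m/P$. This gives $2\int v\,(p_0\cdot m)\leq(P/P_*+o(1))\mathcal N$. Hence $E[u,n]\geq1$ for small $\beta$, and the extremal is a minimizer.
\end{proof}

\subsection{Comparison with the Euclidean problem}

\subsubsection{Development of controls}

Fix $x\in M$ and identify $T_xM$ with $\R^d$. The {\bf development} of a control $(u,n)$ is the admissible curve $(\ga,\nu)$ starting at $x$ such that $\dot\ga=u\nu$ and $\nu(t)$ is the parallel transport of $n(t)$ along $\ga$; see \cite{KN}. It has the same cost as the control. We denote by $\Sigma_y$ the parallel transport along $s\mapsto\exp_x(sy)$, $s\in[0,1]$.

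\begin{lemma}\label{l:dev}
Let $(u,n)$ be a control on $[0,T]$ with displacement $\Delta$, length at most $\ell$ and turning at most $\alpha$. If $\Lam\ell^2\leq c$, its development ends at $(\exp_xy,\Sigma_ym)$, where
\[
|y-\Delta|\leq C\Lam\ell^3\alpha,\qquad |m-n(T)|\leq C\Lam\ell^2\alpha .
\]
The vector $y$ depends continuously on $un\in L^1$.
\end{lemma}

\begin{proof}
Let $|y|\leq3\ell$. Along $s\mapsto\exp_x(sy)$, consider the Jacobi field $Y$ with $Y(0)=0$ and $Y'(0)=h$, written in a parallel frame. For small $c$, the Jacobi equation gives $|y\wedge Y(s)|\leq2|y\wedge h|$ on $[0,1]$, and $Y(1)=h+B_yh$ with
\[
|B_yh|\leq C\Lam|y|\,|y\wedge h|\leq\tfrac12|h| .
\]
The connection form of the frame $\Sigma_y$ is $\Gamma_y(h)=\int_0^1R(y,Y(s))\,ds$. By polarization $\|R(X,X')\|\leq C\Lam|X\wedge X'|$, so $\|\Gamma_y(h)\|\leq C\Lam|y\wedge h|$.

Put $\xi(t)=\int_0^tun$. The development is $\ga=\exp_xy(t)$, $\nu=\Sigma_{y(t)}U(t)n(t)$, where $U$ is orthogonal and
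\[
\dot y+B_y\dot y=U\dot\xi,\qquad \dot U=-\Gamma_y(\dot y)U,\qquad y(0)=0,\quad U(0)=\mathrm{Id}.
\]
Since $|\dot y|\leq2|u|$, the solution stays in $|y|\leq2\ell$. It depends continuously on $\dot\xi\in L^1$. With $A=\int|y\wedge\dot y|$ we get
\[
\max\|U-\mathrm{Id}\|\leq C\Lam A,\qquad \int|\dot y-\dot\xi|\leq C\Lam\ell A .
\]
Hence $A\leq\int|\xi\wedge\dot\xi|+C\Lam\ell^2A$. As $|n(s)\wedge n(t)|\leq\alpha$, the last integral is at most $\ell^2\alpha$. For small $c$ we conclude that $A\leq2\ell^2\alpha$, and both estimates follow.
\end{proof}

The next lemma turns a Euclidean competitor into a competitor on $M$.

\begin{lemma}\label{l:comp}
For each $B\geq1$ there are $c_B,C_B>0$, depending only on $B$, with the following property. Let $(u,n)$ and $(\tu,\tn)$ be controls with displacements $\Delta$ and $\tilde\Delta$, lengths at most $\ell$ and turnings at most $\alpha$. Assume that their end directions agree up to sign, and that the displacement of $(\tu,\tn)$ on some subinterval has norm at least $\ell/B>0$. Put
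\[
\eta=\Lam\ell^2\alpha+|\Delta-\tilde\Delta|/\ell .
\]
If $\Lam\ell^2\leq c_B$ and $\eta\leq c_B$, then the endpoints $q_0,q_1$ of the development of $(u,n)$ satisfy
\[
\dd(q_0,q_1)\leq J[\tu,\tn]+C_B(1+\ell)\eta .
\]
\end{lemma}

\begin{proof}
Let $z$ be the displacement on the given subinterval. For $|h|\leq\ell/(2B)$, let $S_h$ be the rotation in the plane of $z$ and $z+h$ that takes the direction of $z$ to that of $z+h$. It is continuous in $h$, and its angle is at most $2B|h|/\ell$. On the subinterval, replace $(\tu,\tn)$ by $(\tu\,|z+h|/|z|,\ S_h\tn)$. At each end of the subinterval, insert a rotation in place joining the old direction and the new one.

The new control has the same end directions, displacement $\tilde\Delta+h$, length at most $2\ell$, and turning at most $\alpha+4B|h|/\ell$. Its cost is at most $J[\tu,\tn]+B|h|+4B|h|/\ell$. Let $y_h$ and $y$ be the vectors given by Lemma \ref{l:dev} for this control and for $(u,n)$. For an absolute constant $C_1$,
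\[
|h+y-y_h|\leq C_1\ell\eta+C_1B\Lam\ell^2|h| .
\]
If $4C_1Bc_B\leq1$, the continuous map $h\mapsto h+y-y_h$ is defined on the ball $|h|\leq2C_1\ell\eta$ and sends it to itself. By Brouwer's theorem, $y_h=y$ for some $h$ in this ball. The two developments then end at the same point of $M$. By Lemma \ref{l:dev}, their final lines make an angle at most $C_B\eta$, which we remove by one more rotation.
\end{proof}

\subsubsection{Extremals near a cusp}

Let $(u,n,p)$ be an extremal on $M$ with $u(0)=0$ and $\dot u(0)>0$. Its {\bf model} is the Euclidean extremal $(\bu,\bn)$ with the same values of $n$, $\dot n$ and $p$ at $t=0$. We use the notation \eqref{eq:param} for the model, and we put
\[
\de=\Lam/\om^2 .
\]

\begin{lemma}\label{l:close}
Let $\de\leq1$. For $|t|\leq7/\om$ we have
\[
\om|u|+|\dot u|+\om|\bu|+|\dot\bu|\leq C\si\om,\qquad \om|u-\bu|+|\dot u-\dot\bu|\leq C\de\si\om,
\]
and $n-\bn=\mu\,p_0+r$, where the scalar $\mu$ and the vector $r$ satisfy
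\[
\om|\mu|+|\dot\mu|\leq C\de\si/\om,\qquad \om|r|+|\dot r|\leq C\de\si^2 .
\]
If moreover $P\geq5/4$ and $\de\leq c$, then each zero of $u$ in this interval is within $C\de/\om$ of a point of $2Q\Z$, and different zeros correspond to different points.
\end{lemma}

\begin{proof}
We use Gronwall's inequality in the following form: if $|\ddot f|\leq C\om^2|f|+A$ for $|t|\leq7/\om$ and $f(0)=0$, then $\om|f|+|\dot f|\leq C(|\dot f(0)|+A/\om)$ on this interval.

Since $|\dot p|\leq\Lam$, we have $|p-p_0|\leq7\de\om$. So the coefficient in \eqref{eq:u} is $O(\om^2)$, and the first estimate follows. It implies in turn $|p-p_0|\leq C\de\si\om$. The function $f=u-\bu$ satisfies
\[
\ddot f=-\om^2f+2(u^3-\bu^3)-\bigl(|p|^2-P^2-R_t\dot n\cdot\dot n\bigr)u .
\]
We may take $A=C\de\om^2\si$, which gives the second estimate. Define $\mu$ and $r$, with zero initial data, by
\[
\ddot\mu+(1-2\bu^2)\mu=\bu-u,\qquad \ddot r+(1-2\bu^2)r=2(u^2-\bu^2)n-u(p-p_0).
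\]
Then $n-\bn=\mu p_0+r$ by \eqref{eq:ext}. The right-hand sides are $O(\de\si)$ and $O(\de\si^2\om)$, which gives the bounds on $\mu$ and $r$.

Finally, let $P\geq5/4$. At a zero of $u$ we have $|\sin\ph|\leq C\de$, so by \eqref{eq:Q} this zero is within $C\de/\om$ of a point of $2Q\Z$. For small $\de$ we have $|\dot\bu|\geq\si\om/6$ on such a neighbourhood, so $u$ is strictly monotone there.
\end{proof}

\section{Solution of the problem and number of cusps}
\label{s:solution}

We now prove Proposition \ref{p:main} and Proposition \ref{p:sharp}(ii).

\subsection{Upper bound on the number of cusps}

In the next three lemmas $q$ is a minimizer, extended to $\R$ as an extremal, and we are in one of two situations.
\begin{itemize}
\item[(A)] The function $u$ has four consecutive zeros in the original domain of $q$.
\item[(B)] We have $d=2$, and $u$ has three consecutive zeros in that domain.
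\end{itemize}
In both cases we place the second zero at $t=0$ and choose the sign of $\nu$ so that $\dot u(0)>0$. The quantities $P,\om,\si,\ka,Q,\de$ refer to the model at this zero. We show that the curvature cannot be small, first for large $P$ and then for bounded $P$.

\begin{lemma}\label{l:A}
In situation {\rm (A)}, if $\om\geq5$, then $\de\geq c$.
\end{lemma}

\begin{proof}
We may assume that $\de$ is small. Apply Lemma \ref{l:normal} to the model, and consider the control $(u^*,n^*)$ of \eqref{eq:star} on
\[
I=[s_--\ka,\ s_++2\ka]\subset[-2Q+\ka,\ 4Q-\ka]\subset[-7/\om,7/\om].
\]
By Lemma \ref{l:close}, $I$ lies between the first and the fourth zero of $u$. Hence the endpoints of $q|_I$ are at distance $|I|$. We construct a competitor in three steps.

\smallskip
{\it Step 1: lowering the energy.} On $W=[s_+-\ka,s_++\ka]$, replace $u^*$ by its orthogonal projection in $L^2(W)$ on the space of functions $z\cdot n^*$, $z\in\R^d$. Call the new function $u^{**}$, and write $u^{**}=z_0\cdot n^*$ on $W$. The displacement does not change, and the energy decreases by $\int_W(u^*-u^{**})^2$.

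The difference $u^*-u^{**}$ equals $-(p_0+\rho z_0)\cdot\bn$ on the left half of $W$ and $(p_0-z_0)\cdot\bn$ on the right half. It jumps by $2\bu(s_+)$ at $s_+$. Since $s_+\in[2Q+3\ka,4Q-3\ka]$, formulas \eqref{eq:phi} and \eqref{eq:Q} give $|\bu(s_+)|\geq c\si$. So one of the two one-sided limits has modulus at least $c\si$. Lemma \ref{l:obs}, applied on the corresponding half of $W$, yields
\begin{equation}\label{eq:gain}
E[u^{**},n^*]\leq|I|-c\,\si^2/\om .
\end{equation}

{\it Step 2: restoring the end directions.} Let $\chi$ be the continuous function equal to $0$ on $[s_-,s_++\ka]$, equal to $1$ at the ends of $I$, and affine on the two remaining intervals. Where $\chi=0$ put $\tn=n^*$. Elsewhere put $\tn=\zeta/|\zeta|$, with $\zeta=\bn+\chi(n-\bn)$. Then $\tn=n$ at the ends of $I$. By Lemma \ref{l:close} and the relation $p_0\cdot\dot\bn=\dot\bu$,
\begin{align*}
|\zeta|^2&=1-\chi(1-\chi)|n-\bn|^2=1-O(\de^2\si^2/\om^2),\\
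|\dot\zeta|^2&=|\dot\bn|^2+2\dot\bu\,\tfrac d{dt}(\chi\mu)+2\dot\bn\cdot\tfrac d{dt}(\chi r)+O(\de^2\si^2)=|\dot\bn|^2+O(\de\si^2).
\end{align*}
The speed of $\zeta/|\zeta|$ is at most $|\dot\zeta|/|\zeta|$. Therefore, on all of $I$,
\begin{equation}\label{eq:ends}
|\dot\tn|^2\leq|\dot n^*|^2+C\de\si^2,\qquad \tn-n^*=\chi\mu\,p_0+O(\de\si^2/\om).
\end{equation}

{\it Step 3: restoring the displacement.} Recall that $\int_Iu^{**}n^*=\int_I\bu\bn$, and that $u^{**}=\bu$ where $\chi\neq0$. Lemma \ref{l:close} and \eqref{eq:ends} give
\[
\int_Iun-\int_Iu^{**}\tn=Z+O(\de\si^3/\om^2),\qquad Z:=\int_I(u-\bu)\bn+\Bigl(\int_I(u-\chi\bu)\mu\Bigr)p_0 .
\]
Let $I'=[s_+,s_++\ka]$, where $\tn=\bn$. By Lemmas \ref{l:close} and \ref{l:obs}, for every $z\in\R^d$,
\[
|z\cdot Z|\leq C\,\frac{\de\si}\om\Bigl(\max_I|z\cdot\bn|+\frac\si{\om^2}|z\cdot p_0|\Bigr)\leq C\,\frac{\de\si}{\sqrt\om}\,\|z\cdot\bn\|_{L^2(I')}.
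\]
So $z\cdot\bn\mapsto z\cdot Z$ is a well defined linear functional on the subspace of $L^2(I')$ formed by the functions $z\cdot\bn$. It is represented by a function $v$ in this subspace, which satisfies $\int_{I'}v\bn=Z$ and $\|v\|_{L^2}\leq C\de\si/\sqrt\om$. Extend $v$ by zero and put $\tu=u^{**}+v$. Since $\|u^{**}\|_{L^2}\leq C\si/\sqrt\om$, we obtain from \eqref{eq:gain} and \eqref{eq:ends}
\[
E[\tu,\tn]\leq|I|-(c-C\de)\frac{\si^2}\om,\qquad \Bigl|\int_Iun-\int_I\tu\tn\Bigr|\leq C\frac{\de\si^3}{\om^2}.
\]

\smallskip
We now apply Lemma \ref{l:comp} to $(u,n)$ and $(\tu,\tn)$, with $\ell=C\si/\om$ and $\alpha=C/\om$. On $[Q,Q+\ka]$ the competitor equals $(-\bu,\rho\bn)$, with $\bu\geq\si/2$ and turning at most $\ka$. Its displacement there has norm at least $\si\ka/4$, so $B$ is an absolute constant. Moreover $\Lam\ell^2\leq C\de$ and $\eta\leq C\de\si^2/\om$. Using $J\leq\frac12(|I|+E)$, we conclude that
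\[
|I|\leq|I|-(c-C\de)\,\si^2/\om .
\]
Since $\si>0$, this proves the lemma.
\end{proof}

On a surface we can shorten an arc with only three cusps. The gain is smaller, and it bounds $\Lam$ instead of $\de$.

\begin{lemma}\label{l:B}
In situation {\rm (B)}, if $P\geq5/4$, then $\Lam\geq c$.
\end{lemma}

\begin{proof}
We may assume that $\Lam$ is small. Put $k=1/P\leq4/5$, so that $k/2\leq1/\om\leq k$ and $\de\leq\Lam k^2$. Let $I=[-2Q,2Q]$. By Lemma \ref{l:close}, $q$ is minimizing on $[-2Q+C\de k,2Q-C\de k]$. The triangle inequality gives
\begin{equation}\label{eq:lowB}
\dd\bigl(q(-2Q),q(2Q)\bigr)\geq4Q-C\de k .
\end{equation}

The model has $p_0=Pe_2$, $a=1$, $b=P$ and $\bn=\bigl(\sqrt{1-k^2\sin^2\ph},\ k\sin\ph\bigr)$. Thus $\bn$ has period $4Q$, and $G:=\int_I\bn\,\bn^{T}$ is diagonal, with entries
\[
g_1=k\int_0^{2\pi}\sqrt{1-k^2\sin^2\ph}\,d\ph\in[k,2\pi k],\qquad
g_2=k\int_0^{2\pi}\frac{k^2\sin^2\ph\,d\ph}{\sqrt{1-k^2\sin^2\ph}}\in[\pi k^3,2\pi k^3].
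\]
The function $h(s)=2\sqrt{1-s}-1/\sqrt{1-s}$ is concave and decreasing, with $h(0)=1$ and $h(\frac{16}{25})=-\frac7{15}$. Hence
\[
g_1-g_2=k\int_0^{2\pi}h(k^2\sin^2\ph)\,d\ph\geq k\int_0^{2\pi}\Bigl(\cos^2\ph-\frac7{15}\sin^2\ph\Bigr)d\ph=\frac{8\pi k}{15},
\]
and so $1-g_2/g_1\geq4/15$.

On $I$ the model has displacement $Pg_2e_2$, and $\int_I\bu^2=P^2g_2$. By Lemma \ref{l:close}, $u-\bu=O(\de)$ and $n-\bn=O(\de k)$. So the displacement of $(u,n)$ on $I$ is
\[
\Delta=\bigl(O(\de k),\ Pg_2+O(\de k^2)\bigr).
\]
Let $S$ be the rotation by the angle $\arcsin k$, so that $Se_1=\bn(Q)$. We shift the phase of the model and rotate it, defining on $I$
\[
\tn(t)=S^{-1}\bn(t+3Q),\qquad \tu(t)=z\cdot\bn(t+3Q),
\]
where
\[
z=G^{-1}S\Delta=\Bigl(-\frac{g_2}{g_1}+O(\de),\ P\sqrt{1-k^2}+O(\de/k)\Bigr).
\]
This control has displacement $S^{-1}Gz=\Delta$. It satisfies $\tn(\pm2Q)=e_1=\bn(\pm2Q)$ and $\int_I|\dot\tn|^2=\int_I|\dot\bn|^2$. Moreover
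\[
\int_I\tu^2=g_1z_1^2+g_2z_2^2=\int_I\bu^2-g_2\Bigl(1-\frac{g_2}{g_1}\Bigr)+O(\de k).
\]
Add rotations of angle $O(\de k)$ at the two ends, to match $n(\pm2Q)$. The resulting control has cost at most $4Q-ck^3+C\de k$.

The lengths and turnings of this control and of $(u,n)$ are $O(k)$. The times $t\in I$ with $\sin\ph(t+3Q)\leq-\frac12$ form an interval of length at least $2k$. On it, $\tu\leq-\frac3{10}+C\de\leq-\frac14$ and $S\tn\cdot e_1\geq\frac35$, so the displacement there has norm at least $ck$. Lemma \ref{l:comp} therefore applies with an absolute $B$ and $\eta\leq C\Lam k^3$. Together with \eqref{eq:lowB}, it gives $ck^3\leq C\Lam k^3$.
\end{proof}

\begin{lemma}\label{l:C}
In situation {\rm (A)} with $\om\leq5$, and in situation {\rm (B)} with $P\leq5/4$, we have $\Lam\geq c$.
\end{lemma}

\begin{proof}
Otherwise there are minimizers $q_j$, all in the same situation, on manifolds of dimension $d_j$ with $\Lam_j\to0$. Choose bases as in \eqref{eq:basis}. Passing to a subsequence, we may assume that $d'=\min(d_j,3)$ is constant and that $p_j(0)$ converges in $\R^{d'}$. Let $(\bu,\bn)$ be the extremal of $\R^{d'}\subset\R^{d_j}$ with the limit data. Since $|\dot p_j|\leq\Lam_j$, Gronwall's inequality shows that $u_j-\bu$ and $n_j-\bn$ tend to $0$ in $C^1$ on compact intervals.

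We claim that $(\bu,\bn)$ is minimizing in $\R^{d'}$ on every compact interval $I$ on which $q_j$ is minimizing for all large $j$. Suppose that a control with the same boundary conditions costs less than $|I|$. Inserting a short segment travelled forwards and then backwards, we may assume that its displacement is nonzero on some subinterval. Add rotations of angle $o(1)$ to match the end directions of $n_j|_I$. Lemma \ref{l:comp} applies with fixed $\ell,\alpha,B$ and with $\eta\to0$. It shows that $q_j|_I$ is not minimizing for large $j$. This proves the claim.

If the limit is a rotation, we apply Sturm's comparison theorem to \eqref{eq:u} on $[-2,2]$. In situation (A) the coefficient is at most $26$ for large $j$, so zeros are more than $0.6$ apart and we can take $I=[-0.6,1.2]$. In situation (B) the limit has $P=\beta=0$, so the coefficient is at most $2$ and we can take $I=[-1,1]$. Both cases contradict Lemma \ref{l:nonmin}(a).

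In the other cases the zeros of $\bu$ are simple. By $C^1$ convergence, on compact intervals the zeros of $u_j$ are close to those of $\bu$, with only one near each. If the limit is the tractrix, we can take any $I=[-S,S]$, which contradicts Lemma \ref{l:nonmin}(b). If it is periodic, we can take any compact subinterval of $(-2Q,4Q)$ in situation (A), and of $(-2Q,2Q)$ in situation (B). By continuity of $\dd$, the limit is minimizing on the closed interval. This contradicts Lemma \ref{l:nonmin}(c) or (d).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:main}]
Let $t_1<\dots<t_N$ be the zeros of $u$ for a minimizer defined on $[0,T]$. Since $\int|u|\geq\operatorname{dist}_M(x_0,x_1)$, inequality \eqref{eq:chord} gives
\begin{equation}\label{eq:excess}
\int_0^T(1-|u|)\,dt\leq\pi .
\end{equation}
Suppose $N\geq4$. By Lemmas \ref{l:A} and \ref{l:C}, there is an absolute constant $\de_0\in(0,1]$ such that
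\[
1+|p(t_i)|^2\leq L^2:=\Lam/\de_0\qquad\text{for }2\leq i\leq N-2 .
\]
In particular $L\geq1$ and $\Lam\leq L^2$. For these $i$, on $[t_i,t_i+1/L]$ we have $|p|\leq L+\Lam/L\leq2L$. There the coefficient in \eqref{eq:u} is at most $6L^2<\pi^2L^2$, so $t_{i+1}>t_i+1/L$ by Sturm's theorem. We also have $|\dot u|\leq2L$ there, so $|u|\leq\frac12$ on $[t_i,t_i+1/(4L)]$. These $N-3$ intervals are disjoint and contained in $[0,T]$. By \eqref{eq:excess}, $(N-3)/(8L)\leq\pi$. Thus in all cases
\[
N\leq3+8\pi\sqrt{\Lam/\de_0}.
\]
Finally, let $d=2$ and $N\geq3$. By Lemmas \ref{l:B} and \ref{l:C}, $\Lam\geq\Lam_0$ for an absolute constant $\Lam_0>0$. Then $3\leq2+\sqrt{\Lam/\Lam_0}$, and so $N\leq2+C\sqrt\Lam$.
\end{proof}

\subsection{Minimizers with many cusps}

We construct a metric on a small disc in which each forward or backward stroke turns the direction slightly by holonomy. Many strokes are then cheaper than a rotation in place, while a few strokes are not.

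\begin{proof}[Proof of Proposition \ref{p:sharp}(ii)]
By part (i), it is enough to treat large $\Lam$.

\smallskip
{\it The metric.} Fix a smooth function $\chi\not\equiv0$ supported in $(\frac12,1)$, with $0\leq\chi\leq\frac12$. For $|s|<\pi/2$ put
\[
H(s)=\chi(\cos s)\,\tan s\,\sin(\tan s-s).
\]
This function vanishes for $|s|\geq\pi/3$. We have $0\leq H\leq1$ and $H\not\equiv0$. Let $3A>0$ be its mean value on $(-\pi/2,\pi/2)$.

Let $1/\eps$ be a large odd integer. In polar coordinates $(r,\psi)$ on $\R^2$, define
\[
f=-\eps^2\,\chi\Bigl(\frac r{A\eps}\Bigr)\cos\frac\psi\eps .
\]
This function is smooth and vanishes for $r\geq A\eps$. Give $\R^d$, with coordinates $y_1,\dots,y_d$, the complete metric
\[
e^{2f}(dy_1^2+dy_2^2)+dy_3^2+\dots+dy_d^2 .
\]
On the support of $f$, the radius $r$ is comparable to $\eps$. Hence $f_r=O(\eps)$, $f_{rr}=O(1)$, $f_\psi/r=O(1)$ and $f_{\psi\psi}/r^2=O(\eps^{-2})$. The Gaussian curvature of the first factor is $-e^{-2f}(f_{rr}+f_r/r+f_{\psi\psi}/r^2)$. So all sectional curvatures are at most $C_2\eps^{-2}$ in modulus, and $e^{-f}|\nabla f|\leq B$, with $C_2$ and $B$ absolute.

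\smallskip
{\it A cheap curve.} In the first factor, identified with $\mathbb C$, consider the hypocycloid
\[
\ga(t)=A\eps\,e^{it}(\cos s-i\eps\sin s),\qquad s=t/\eps,\qquad \nu(t)=e^{-f}e^{it}.
\]
It is admissible, since $\dot\ga=Ue^{it}$ with $U=-A(1-\eps^2)\sin s$. Let $\partial_\perp f$ be the derivative of $f$ along the vector $ie^{it}$. By the formula for a conformal change of metric, the integrand of \eqref{eq:J} is
\[
\sqrt{e^{2f}U^2+(1-U\partial_\perp f)^2}.
\]
It has period $\pi\eps$ in $t$. Indeed, the shift by $\pi\eps$ rotates the curve and its tangent line by $\pi+\pi\eps$, and this rotation preserves $f$ because $1/\eps$ is odd.

Let $|s|<\pi/2$. We have $r/(A\eps)=(\cos^2s+\eps^2\sin^2s)^{1/2}$. If $\cos s\leq\frac13$, both $\partial_\perp f$ and $H$ vanish. Otherwise $r/(A\eps)=\cos s+O(\eps^2)$ and $\psi=t-\arctan(\eps\tan s)$, so that $\psi-t=O(\eps)$ and $\psi/\eps=s-\tan s+O(\eps^2)$. It follows that
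\[
U\partial_\perp f=U\,\frac{f_\psi}r+O(\eps)=H(s)+O(\eps).
\]
The integrand is thus at most $A+1-H(s)+O(\eps)$. For small $\eps$ its mean value is at most $1-A$.

Choose an integer multiple $\Theta$ of $\pi\eps$ with $\frac12\leq(1+B)\Theta\leq1$. As boundary conditions we take the values of $(\ga,\nu)$ at $0$ and $\Theta$. The endpoints $A\eps$ and $\pm A\eps e^{i\Theta}$ are distinct, and the minimal cost is at most $(1-A)\Theta$.

\smallskip
{\it Counting the cusps.} Let now $(\ga,\nu)$ be any minimizer for these conditions, with $N$ interior cusps. Let $m(t)\in\R^d$ be the vector of components of $\nu$ in the orthonormal frame $(e^{-f}\partial_1,e^{-f}\partial_2,\partial_3,\dots,\partial_d)$, with the sign chosen so that $m(0)=e_1$. The connection form of this frame has norm at most $B$, and it vanishes outside the slab $\Omega=\{|y_1|\leq A\eps\}$. If $\ell$ is the length of the part of $\ga$ inside $\Omega$, then
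\[
\Theta\leq\int|\dot m|\leq\int|D_t\nu|+B\ell\leq(1-A)\Theta+B\ell .
\]
Thus $\ell\geq A\Theta/B$. Since $\ell\leq\Theta$, the same inequalities give $\int|\dot m|\leq(1+B)\Theta\leq1$, so $m_1\geq\cos1>\frac12$ at all times.

On each of the $N+1$ arcs cut out by the cusps, $\dot y_1=u\,e^{-f}m_1$ has constant sign and modulus at least $|u|/4$. Each arc therefore contributes at most $8A\eps$ to $\ell$, and
\[
N+1\geq\frac\Theta{8B\eps}\geq\frac1{16B(1+B)\,\eps}.
\]
Taking for $1/\eps$ the largest odd integer with $C_2\eps^{-2}\leq\Lam$, we obtain $N\geq c\sqrt\Lam$ for all large $\Lam$.
\end{proof}

\end{document}
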